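\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\lmax}{\lambda_{\max}}

\title{Rods and Polygons: Tracking Gradient Descent\\ along Stable Cycles Beyond the Edge of Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When is a continuous-time model of large-step gradient descent (GD) provably right? We study this question for Rod Flow, in the corrected form of Regis and Chewi. We consider smooth models with a fixed number of outputs in the lazy scaling, which includes two-layer networks of width $\eps^{-2}$. Suppose that the outputs start near a stable cycle of the linearized model, and that the cycle persists as the kernel moves. For period two, we prove that after a short transient Rod Flow reproduces the iterates to within $O(\eps)$, for order $\eps^{-2}$ steps. Single steps have length of order one, and the horizon is long enough for features to change. For longer periods the same holds with a polygon in place of the rod.

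We also compute the slow motion. A rod descends an explicit free energy of the neural tangent kernel. A polygon feels an extra force proportional to the area it encloses, which can make GD circulate. For a class of even subquadratic losses and entrywise positive kernels, a stable rod exists at every step size above the threshold, however many eigenvalues exceed $2/\eta$. With no regularizer and under a non-degeneracy condition, we follow this rod for all time and identify the minimizer that GD selects. The square loss is a degenerate case, for which we prove only a conditional bound.
\end{abstract}

\section{Introduction}

With a large step size $\eta$, gradient descent on a neural network leaves the gradient flow. The sharpness rises to $2/\eta$ and the iterates begin to oscillate \cite{cohen21}. Several ODEs have been proposed for this regime, among them Central Flow \cite{central}, Rod Flow \cite{rod} and Edge Flow \cite{edge}.

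Rod Flow treats two consecutive iterates as the ends of a moving rod. Regis and Chewi \cite{rod} found it very accurate on the loss $\sqrt{1+(xy)^2}$, where Central Flow is not. They left open the conditions under which it is accurate, and they suggested that extended objects could support a wider theory of non-convex optimization. Their sequel \cite{rodadam} asks again when the model breaks down and names period-four oscillations as a suspect. To our knowledge, no accuracy theorem for Rod Flow has been proved.

The derivations of Central Flow assume oscillations of small amplitude. What distinguishes a rod is that it may be long, so we study a limit in which it stays long. This is the \textbf{lazy scaling} \cite{chizat}, with a loss on the outputs that is not quadratic. Below the threshold, an unregularized model in this scaling fits its data with an almost constant kernel $K$. Above the threshold its outputs can settle on a cycle. Every turn of the cycle moves the kernel slightly, and these moves accumulate.

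For period two, the accumulated motion is a gradient flow on the set of parameters that fit the data. In the main class of examples, the function being minimized is
\begin{equation}\label{eq:intro}
\cF(K)=\max_{s\in\R^n}\Big\{\frac\eta4\,s^\top Ks-\ell^*(s)\Big\},
\end{equation}
where $\ell^*$ is the convex conjugate of the loss on the $n$ outputs. For the square loss, \eqref{eq:intro} is zero when $\lmax(K)\le 2/\eta$ and infinite otherwise, which is the constraint of Central Flow. For subquadratic losses it is a finite penalty, and the sharpness at the center of the rod stays above $2/\eta$ by an amount of order one.

\subsection{Contributions}
\begin{itemize}[leftmargin=*,itemsep=1pt]
\item An accuracy theorem for Rod Flow along any branch of stable two-cycles in the lazy scaling, and for a polygon flow along stable cycles of any period. The constants do not depend on the number of parameters (Theorem~\ref{thm:main}).
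\item The limiting law of motion. It is always a gradient flow for rods (Corollary~\ref{cor:free}), and it can have closed orbits for triangles (Proposition~\ref{prop:circle}).
\item A stable rod for every step size above the threshold, for even subquadratic losses and positive kernels (Theorem~\ref{thm:perron}). Under a non-degeneracy condition and with no regularizer, this gives tracking for all time and the selected minimizer (Theorem~\ref{thm:all}).
\item A description of how Rod Flow fails. It can hold a rod that GD abandons, and this happens for cross-entropy with soft labels (Proposition~\ref{prop:break}).
\item For short rods on a general loss, an error bound that needs no spectral gap, conditional on quantities measured along the flow (Theorem~\ref{thm:short}).
\end{itemize}

\section{Related Work}

\textbf{Continuous-time models.} We use the form of Rod Flow in \cite{unify}, which corrects the matrix equation of \cite{rod} and is gradient descent--ascent on Litman's edge coupling \cite{litman}. Self-stabilization near $2/\eta$ is analyzed in \cite{damian}. Berthier \cite{berthier} derives Central Flow formally for sharp valleys, and Triggiano \cite{triggiano} proves an averaging theorem for a structured class of losses with a fixed unstable direction. Chodron de Courcel \cite{chodron} proposes a different free energy, in a model of the mean and its fluctuations.

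\textbf{Oscillations of finite amplitude.} The closest rigorous results are those of Ahn et al.\ \cite{ahn} on $\ell(xy)$, extended in \cite{ganproduct}, and of Song and Yun \cite{song} on small networks with one data point. Ma et al.\ \cite{ma} describe the drift in a subquadratic valley by a quasistatic approximation. Arora et al.\ \cite{arora} prove that normalized GD follows a flow that decreases the top eigenvalue. The works \cite{ganbif,macdonald} use bifurcation theory near a manifold of minima. Our results allow any fixed number of outputs, any period, and step sizes far above the threshold.

\textbf{Methods.} The proof of Theorem~\ref{thm:main} is a slow--fast argument in the style of Tikhonov. Slow motion along a manifold of minimizers is familiar from SGD \cite{li}. That a small loop produces a displacement equal to its area times a Lie bracket is classical in control theory and in the theory of swimming \cite{shapere}. The uniqueness argument in Theorem~\ref{thm:perron} is Krasnosel'skii's \cite{kras}.

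\section{Gradient Descent Dynamics}

\subsection{The Lazy Scaling}

We run $w_{t+1}=G(w_t):=w_t-\eta\nabla L(w_t)$ on $\R^p$, with
\[
L(w)=\ell(z(w))+h(\eps w),\qquad z(w)=F(\eps w)/\eps .
\]
Here $F:\R^p\to\R^n$ is the model with the labels subtracted, $\ell$ is the loss on the outputs, and $h$ is a regularizer. In the variable $u=\eps w$, this is a model multiplied by $1/\eps$ and trained with step size $\eta\eps^2$.

Let $V_a=\nabla F_a$, and write $Vc=\sum_a c_aV_a$ for $c\in\R^n$. Define
\[
K=DF\,V,\qquad W=VK^{-1},\qquad P=I-W\,DF .
\]
Thus $K(u)$ is the neural tangent kernel, and $P(u)$ is the orthogonal projection onto the directions that leave $F$ unchanged. Gradients and $|\cdot|$ are Euclidean. Errors may be measured in any other norm $\|\cdot\|$ on $\R^p$.

\begin{assumption}\label{as:smooth}
The function $\ell$ is smooth. On an open set $U\subset\R^p$, the maps $DF$, $V_a$, $\nabla h$ and their first two derivatives are bounded by $\Lambda$ with respect to $\|\cdot\|$.
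\end{assumption}

Any fixed smooth architecture satisfies this on bounded sets. The example $\sqrt{1+(xy)^2}$ of \cite{rod}, with step size $\eta\eps$, is the case $F(u)=u_1u_2$ and $(x,y)=\sqrt\eps\,w$. Wide two-layer networks are treated in Section~\ref{sec:wide}.

\subsection{Cycles of the Outputs}

While the outputs are bounded, one step changes $u$ by $O(\eps)$, and changes the outputs by the map
\[
f_K(z)=z-\eta K\nabla\ell(z),
\]
up to an error $O(\eps)$. This map is GD on the linearized model.

Let $\cK$ be an open set of positive definite matrices. A \emph{branch of $k$-cycles} is a family of continuous maps $\zeta_j:\cK\to\R^n$, indexed modulo $k$, with $f_K(\zeta_j(K))=\zeta_{j+1}(K)$. Its \emph{multipliers} are the eigenvalues of $Df_K(\zeta_{k-1})\cdots Df_K(\zeta_0)$. It is \emph{stable} if all multipliers lie in the open unit disk. A stable branch is smooth, by the implicit function theorem.

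Put $s_j=\nabla\ell(\zeta_j)$ and $c_j=K^{-1}\zeta_j$. Two statistics of the cycle will matter:
\[
Q=\frac1k\sum_j s_js_j^\top,\qquad
A_{ab}=\frac1{2k}\sum_j\big(c_{j,a}\,c_{j+1,b}-c_{j,b}\,c_{j+1,a}\big).
\]
The matrix $Q$ is the second moment of the output gradients. The number $A_{ab}$ is the signed area enclosed by the polygon $(c_j)$ in the $(a,b)$ plane, per step.

\section{Rod Flow and Polygon Flow}

\subsection{The Equations}

Rod Flow in the form of \cite{unify} evolves a center $\bar w$ and a half-difference $\delta$ by
\[
\dot{\bar w}=-\frac\eta2\big[\nabla L(\bar w+\delta)+\nabla L(\bar w-\delta)\big],\qquad
\dot\delta=\frac\eta2\big[\nabla L(\bar w+\delta)-\nabla L(\bar w-\delta)\big]-2\delta .
\]
One unit of time is one step. As noted in \cite{unify}, each endpoint $\bar w\pm\delta$ relaxes toward the GD image of the other. This makes sense for any number of points. The \textbf{polygon flow} with vertices $w^0,\dots,w^{k-1}$, indexed modulo $k$, is
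\begin{equation}\label{eq:poly}
\dot w^{j+1}=G(w^j)-w^{j+1}.
\end{equation}
It is gradient flow for $k=1$ and Rod Flow for $k=2$. Its prediction for the iterate $w_t$ is $w^t(t)$, the position at time $t$ of vertex $t$ modulo $k$.

The slow motion will be given by the vector field
\begin{equation}\label{eq:X}
X(u)=P\Big(-\eta\nabla h-\frac{\eta^2}{4}\sum_{a,b}Q_{ab}\nabla K_{ab}+\sum_{a<b}A_{ab}[V_a,V_b]\Big).
\end{equation}
Here $Q$ and $A$ are evaluated at $K(u)$, and $[V_a,V_b]=DV_b[V_a]-DV_a[V_b]$ is the Lie bracket.

\subsection{Accuracy}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:smooth} hold, and let $\zeta$ be a stable branch of $k$-cycles on $\cK$. Fix $T,r>0$ and a compact set $\cK_0\subset\cK$. There are constants $\eps_0,r_0,c,C>0$, depending only on $\eta,\ell,\zeta,\cK_0,\Lambda,T,r$, with the following property.

Let $\eps\le\eps_0$, and let $u(\tau)$ solve $u'=X(u)$ with $u(0)=\eps w_0$. Suppose that for $0\le\tau\le T$ we have $K(u(\tau))\in\cK_0$, and that the $\|\cdot\|$-ball of radius $r$ about $u(\tau)$ lies in $U$. Suppose also that $|z(w_0)-\zeta_0(K(u(0)))|\le r_0$. Start the polygon flow at $w^j(0)=w_j$ for $0\le j<k$. Then, for all integers $0\le t\le T/\eps^2$,
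\begin{align}
\|w_t-w^t(t)\|&\le C(\eps+e^{-ct}), & |z(w_t)-z(w^t(t))|&\le C(\eps^2+e^{-ct}),\label{eq:track}\\
\|\eps w_t-u(\eps^2t)\|&\le C\eps, & |z(w_t)-\zeta_t(K(u(\eps^2t)))|&\le C(\eps+e^{-ct}).\label{eq:limit}
\end{align}
\end{theorem}

On a nontrivial cycle the steps have length of order one, and over the whole horizon $w_t$ travels a distance of order $1/\eps$ unless $X$ vanishes. So \eqref{eq:track} resolves the individual iterates throughout a macroscopic journey. The hypotheses concern only the initial point and the limiting ODE.

The outputs need only start in the basin of the cycle. GD follows $f_K$ up to $O(\eps)$ for any bounded number of steps, so the condition on $r_0$ then holds after a warm-up of bounded length. The experiments of \cite{rod} also start the flow after a warm-up.

The proof is in Appendix~\ref{app:main}. We split each point into its outputs and a slow coordinate. The linearized polygon flow is a Poisson average of the powers of linearized GD, so it inherits the stability of the cycle. The two dynamics then lock onto the same cycle, and their drifts agree to relative order $\eps^2$.

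\section{Theoretical Analysis}

\subsection{The Free Energy of a Rod}

\begin{corollary}\label{cor:free}
For a stable branch of two-cycles, $X=-\eta P\,\nabla(h+\cF\circ K)$, where
\begin{equation}\label{eq:F}
\cF(K)=\frac{\ell(\zeta_0)+\ell(\zeta_1)}2-\frac1{4\eta}(\zeta_0-\zeta_1)^\top K^{-1}(\zeta_0-\zeta_1).
\end{equation}
\end{corollary}

\begin{proof}
A rod encloses no area, so $A=0$. The cycle equations give $\zeta_0-\zeta_1=\eta Ks_0$ and $s_1=-s_0$, so $Q=s_0s_0^\top$. They also say that the right side of \eqref{eq:F} is stationary in $(\zeta_0,\zeta_1)$. Only its explicit dependence on $K$ therefore contributes to the derivative, and $d\cF=\frac\eta4\,s_0^\top(dK)\,s_0$.
\end{proof}

The expression \eqref{eq:F} is the centered edge coupling \cite{litman} of the linearized model, at its critical point. By Theorem~\ref{thm:main}, it is the implicit regularizer of GD along the branch.

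\subsection{A Stable Rod for Every Large Step Size}

We now give a class in which the stable branch always exists.

\begin{assumption}\label{as:sub}
The loss is $\ell(z)=\sum_a\varphi(z_a)$, where $\varphi$ is smooth and even, $\varphi(0)=0$, $\varphi''(0)=1$, $\varphi''''(0)<0$, and $\varphi''$ decreases strictly to $0$ on $[0,\infty)$.
\end{assumption}

Examples are $\sqrt{1+x^2}-1$ and $\log\cosh x$. Call a kernel \emph{positive} if it is positive definite and all its entries are positive. Write $|z|_K^2=z^\top K^{-1}z$.

\begin{theorem}\label{thm:perron}
Let Assumption~\ref{as:sub} hold, and let $K$ be positive with $\eta\lmax(K)>2$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item There is exactly one vector $d$ with positive entries such that $2d=\eta K\nabla\ell(d)$.
\item The pair $(d,-d)$ is a stable two-cycle of $f_K$. Its basin contains every $z$ with $|z-d|_K<\min_a d_a/\sqrt{K_{aa}}$.
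\item Its free energy \eqref{eq:F} equals the maximum in \eqref{eq:intro}.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The map $\Phi(d)=\frac\eta2K\nabla\ell(d)$ preserves the entrywise order. Let $e$ be the Perron vector of $K$. Then $\Phi(te)\ge te$ for small $t>0$, and $\Phi(te)\le te$ for large $t$ because $\varphi'(x)/x\to0$. Monotone iteration gives a positive fixed point. Let $d,d'$ be two such points, and put $t=\min_a d_a/d'_a$. If $t<1$, strict concavity of $\varphi'$ gives $d\ge\Phi(td')>t\,\Phi(d')=td'$ in every entry, a contradiction. So $d\ge d'$, and by symmetry $d=d'$.

(ii) Since $f_K$ is odd and $f_K(d)=-d$, the pair is a two-cycle. Let $S=\operatorname{diag}(\varphi'(d_a)/d_a)$. The matrix $\eta KS$ has positive entries and the positive eigenvector $d$, with eigenvalue $2$. By Perron--Frobenius, $\eta K^{1/2}SK^{1/2}\preceq2I$. Hence $I-\eta K\tilde S$ is a strict contraction for $|\cdot|_K$ whenever $0\prec\tilde S\prec S$.

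Taking $\tilde S=\nabla^2\ell(\pm d)$ proves stability. If $z$ has positive entries, then
\[
-f_K(z)-d=-(I-\eta K\tilde S)(z-d),
\]
where $\tilde S$ is the diagonal matrix of the secant slopes of $\varphi'$ between $z_a$ and $d_a$. Again $0\prec\tilde S\prec S$, by strict concavity. The stated ellipsoid lies in the positive orthant, because $|x_a|\le\sqrt{K_{aa}}\,|x|_K$. On each smaller closed ellipsoid, $-f_K$ therefore contracts uniformly toward $d$. The uniqueness in (i) and the implicit function theorem show that these cycles form a branch.

(iii) Maximizing $s^\top z-\ell^*(s)-|z|_K^2/\eta$ over $s$ and $z$ in either order shows that \eqref{eq:intro} equals $\max_z\{\ell(z)-|z|_K^2/\eta\}$. This maximum is attained, since $\ell$ is subquadratic. It is positive, as one sees from $z=te$ with $t$ small. A maximizer $z$ satisfies $2z=\eta Ks$, where $s=\nabla\ell(z)\ne0$ maximizes \eqref{eq:intro}. If $s$ had entries of both signs, taking absolute values would strictly increase \eqref{eq:intro}. So $z=\pm d$, and the value is \eqref{eq:F}.
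\end{proof}

No bound is placed on $\eta$ or on the other eigenvalues of $K$. A single rod stabilizes all of them.

\subsection{The Selected Minimizer}

With no regularizer, the rod shortens as $\cF$ decreases. At the edge it collapses and its multiplier tends to $1$, so Theorem~\ref{thm:main} stops applying. A separate argument covers the rest of training. Put
\[
\sigma(u)=\eta\lmax(K(u))-2,
\]
and let $s=\nabla\ell(d)$ for the rod of Theorem~\ref{thm:perron}.

\begin{theorem}\label{thm:all}
Let Assumptions~\ref{as:smooth} and~\ref{as:sub} hold with $h=0$. Fix $r,\beta,\sigma_0>0$ and a compact set $\cK_0$ of positive kernels. Let $u(\tau)$ solve $u'=-\eta P\nabla(\cF\circ K)$ with $u(0)=\eps w_0$ and $\sigma(u(0))\ge\sigma_0$. Suppose that, as long as the solution exists, its $r$-neighborhood lies in $U$, its kernel lies in $\cK_0$, and
\begin{equation}\label{eq:nondeg}
\Big|P\sum_{a,b}s_as_b\nabla K_{ab}\Big|\ge\beta|s|^2 .
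\end{equation}
Then the solution exists for all $\tau$ and converges to a point $u_\infty$ with $\sigma(u_\infty)=0$.

Moreover, there is $r_0>0$, and for each $\theta>0$ there is $\eps_0>0$, such that the following holds when $\eps\le\eps_0$ and $|z(w_0)-d|\le r_0$. GD, and Rod Flow started at $(w_0,w_1)$, satisfy
\[
\|\eps w_t-u(\eps^2t)\|\le\theta,\qquad\|\eps w^j(t)-u(\eps^2t)\|\le\theta\qquad\text{for all }t\ge0 .
\]
Both converge to global minimizers of $L$, and each limit $w_\infty$ satisfies $\|\eps w_\infty-u_\infty\|\le\theta$. The constants $r_0$ and $\eps_0$ do not depend on $p$.
\end{theorem}

The proof is in Appendix~\ref{app:all}. So the minimizer chosen by a large step size is the end of a gradient flow of $\cF$, and its sharpness tends to $2/\eta$ as $\eps\to0$.

Condition \eqref{eq:nondeg} is automatic for homogeneous models. Suppose that $F$ is homogeneous of degree $\nu>1$ up to labels of size $O(\eps)$, and that the path is bounded in the Euclidean norm. Then $DF\,u=O(\eps)$ along the path, so $Pu=u+O(\eps)$. Euler's identity gives $\langle u,\nabla(s^\top Ks)\rangle=(2\nu-2)s^\top Ks$ for fixed $s$, and \eqref{eq:nondeg} follows for small $\eps$. This covers $\sqrt{1+(xy)^2}$.

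\subsection{Wide Two-Layer Networks}\label{sec:wide}

Consider $m$ neurons $w_{(i)}$, fixed signs $\alpha_i$, and outputs
\[
z_a(w)=m^{-1/2}\sum_{i=1}^m\alpha_i\,\psi(w_{(i)}^\top x_a)-\mathrm{label}_a .
\]
Assume that $\psi$ is smooth, that $0<b\le\psi'\le1$, and that $\psi''$ and $\psi'''$ are bounded. Assume that the inputs $x_a$ are linearly independent and have positive inner products.

Take $\eps=m^{-1/2}$ and $\|u\|=\sqrt m\max_i|u_{(i)}|$, so that $\|\eps w\|=\max_i|w_{(i)}|$. Then Assumption~\ref{as:smooth} holds on all of $\R^p$, with $\Lambda$ independent of $m$. The kernel is
\[
K_{aa'}=x_a^\top x_{a'}\cdot\frac1m\sum_i\psi'(w_{(i)}^\top x_a)\,\psi'(w_{(i)}^\top x_{a'}).
\]
Its entries are at least $b^2x_a^\top x_{a'}$. Its least eigenvalue is at least $b^2$ times that of the Gram matrix of the inputs. So $K$ lies in one compact set of positive kernels, for all weights and all widths.

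\begin{corollary}\label{cor:wide}
For these networks, let Assumption~\ref{as:sub} hold with $h=0$, and fix $T,\sigma_0>0$. Suppose that $\sigma(\eps w_0)\ge\sigma_0$ and $|z(w_0)-d|\le r_0$, with $r_0$ small and $m$ large. Then for $t\le Tm$ every neuron is within $O(m^{-1/2})$ of the gradient flow of $\cF$. For $C\log m\le t\le Tm$, every neuron is within $O(1/m)$ of its Rod Flow prediction. The constants do not depend on $m$.
\end{corollary}

\begin{proof}
Step 1 of Appendix~\ref{app:all} shows, without using \eqref{eq:nondeg}, that $\sigma(u(\tau))\ge c\sigma_0e^{-C\tau}$. So the kernels on $[0,T]$ lie in a compact subset of the stable branch, and Theorem~\ref{thm:main} applies.
\end{proof}

In this flow the neurons move at speed of order one, unless the flow is near a critical point. A network in the kernel parametrization therefore does change its features beyond the edge, on a time scale proportional to its width.

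\subsection{Polygons Can Circulate}

For $k\ge3$ the area term in \eqref{eq:X} can be nonzero, and a free energy need not exist.

\begin{proposition}\label{prop:circle}
There are a quadratic model with $p=4$ and $n=3$, a smooth strongly convex $\ell$, and a stable branch of three-cycles for which $u'=X(u)$ has a non-constant periodic solution, with $h=0$ and $\eta=1$.
\end{proposition}

\begin{proof}
Identify $\R^4$ with $\mathbb C^2$, and let $\Pi_1,\Pi_2,\Pi_3$ be the Pauli matrices. Put $F_a(u)=\frac12u^*\Pi_au-\frac12\mathbf 1_{a=3}$. Then $V_a=\Pi_au$ and $K=|u|^2I$. The zero set of $F$ is the circle $u=(e^{i\vartheta},0)$. On it, $K=I$, $P\nabla K_{ab}=0$, and $[V_1,V_2]=-2iu$, which is tangent to the circle.

Choose a smooth strongly convex $\chi$ with $\chi'(-2)=-2$, $\chi'(0)=-1$, $\chi'(1)=3$, and $\chi''=1$ at these three points. Let $\ell(z)=\chi(z_1)+\chi(z_2)+z_3^2/2$. Then $f_I$ has the cycle
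\[
(-2,0,0)\to(0,1,0)\to(1,-2,0).
\]
All its multipliers are zero, so it extends to a stable branch. We compute $A_{12}=-7/6$ and $A_{13}=A_{23}=0$. Hence $X(u)=\frac73\,iu$ on the circle.
\end{proof}

By Theorem~\ref{thm:main}, for small $\eps$ GD travels around this circle any prescribed number of times, although the outputs and the kernel are constant on it.

\subsection{When Rod Flow Breaks Down}

At a two-cycle with multipliers $\mu$, the output dynamics of Rod Flow have linearized rates $-1\pm\sqrt\mu$. They are stable when $\operatorname{Re}\sqrt\mu<1$ for the principal root. This region is the inside of a parabola, and it is strictly larger than the unit disk. Rod Flow fails in the part outside the closed disk.

\begin{proposition}\label{prop:break}
Let Assumption~\ref{as:smooth} hold, and let $K$ be positive definite. Let $(\zeta_0,\zeta_1)$ be a two-cycle of $f_K$ whose multipliers all satisfy $\operatorname{Re}\sqrt\mu<1$, with $|\mu|>1$ for one of them. Then there are $\theta>0$, points $z^{(i)}\to\zeta_0$ and times $t_i\to\infty$ with the following property. Suppose that $K(\eps w_0)=K$, $z(w_0)=z^{(i)}$, and $U$ contains a ball of fixed radius about $\eps w_0$. If $\eps$ is small enough in terms of $i$, then
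\[
|z(w_{t_i})-z(w^{t_i}(t_i))|\ge\theta .
\]
\end{proposition}

\begin{proof}
By linearized instability, $\zeta_0$ is an unstable fixed point of $f_K^2$. So there are $\theta>0$, $z^{(i)}\to\zeta_0$ and even times $t_i\to\infty$ with $|f_K^{t_i}(z^{(i)})-\zeta_0|\ge3\theta$. For small $\eps$, the outputs of GD follow this orbit to within $\theta$. Step 5 of Appendix~\ref{app:main} uses only that the rates $-1\pm\sqrt\mu$ have negative real part. For large $i$ it keeps the outputs of Rod Flow within $\theta$ of the cycle.
\end{proof}

Both cases occur for cross-entropy. Take $n=1$ and $\ell(z)=\log(1+e^z)-qz$ with $0<q<1/2$. The two-cycles are $\zeta_{0,1}=\operatorname{logit}(q\pm s)$ for $0<s<q$, with $\eta K=(\zeta_0-\zeta_1)/s$. Writing $\alpha_\pm=\operatorname{logit}'(q\pm s)$, the multiplier is
\[
\mu=(1-\eta K/\alpha_+)(1-\eta K/\alpha_-).
\]
Strict convexity of $\operatorname{logit}'$ gives $\eta K<\alpha_++\alpha_-$, so $\mu<1$ throughout. As $s\to0$ we have $\mu\to1$, so Theorem~\ref{thm:main} applies for small $s$. As $s\to q$ we have $\eta K/\alpha_+\to\infty$ and $\eta K/\alpha_-\to0$, so $\mu\to-\infty$ and Proposition~\ref{prop:break} applies. If the outputs settle instead on a stable cycle of longer period, Theorem~\ref{thm:main} applies again with more vertices.

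\section{Comparison with Central Flow}

\subsection{Long Rods}

Central Flow keeps the sharpness at most $2/\eta$. The Hessian in our setting is $V\,\nabla^2\ell(z)\,DF+O(\eps)$. For the rod of Theorem~\ref{thm:perron}, \eqref{eq:limit} shows that the outputs at the center $(w_t+w_{t+1})/2$ are $O(\eps)$ after the transient. The sharpness there is thus $\lmax(K)+O(\eps)$. It exceeds $2/\eta$ by a fixed amount for order $\eps^{-2}$ steps, so the center of GD does not follow Central Flow.

The forces differ as well. With one eigenvalue at the edge, Central Flow pushes along the gradient of that eigenvalue. A long rod pushes along the gradient of $s^\top Ks$, where $s$ solves the nonlinear eigenvalue problem $\eta Ks=2\nabla\ell^*(s)$.

\subsection{Short Rods}

For the square loss, $f_K$ is linear and has no stable cycle other than its fixed point. This is the setting of the network experiments in \cite{rod}, and there we prove only a conditional bound. It applies to a general $L$, with no scaling, no spectral gap, and no limit on the number of eigenvalues near $2/\eta$.

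\begin{theorem}\label{thm:short}
Let $(w^0(t),w^1(t))$ solve Rod Flow on $[0,N]$, and let $0\le\kappa\le1$. Put
\[
E=\int_0^N\max_j|\ddot w^j|\,dt,\qquad\Gamma=3e^{4\kappa N}.
\]
Let $\eta\|\nabla^3L\|_{\rm op}\le M$ on a convex set containing the $2\Gamma E$-neighborhood of both endpoint paths. Suppose that at all times
\[
-\kappa I\preceq\frac\eta2\big[\nabla^2L(w^0)+\nabla^2L(w^1)\big]\preceq(2+\kappa)I,\qquad M^2|w^0-w^1|^2\le\kappa,\qquad M|\dot w^j|\le\kappa .
\]
If $2\Gamma^2NME\le1$, then GD started at $w^0(0)$ satisfies $|w_t-w^t(t)|\le2\Gamma E$ for all $t\le N$.
\end{theorem}

The proof is in Appendix~\ref{app:short}. One step can expand errors by a factor $1+\Theta(\sqrt\kappa)$, but this effect cancels over two steps. If $M$ is of order one and $E=O(\kappa)$, the error is $O(\kappa)$ for a small multiple of $1/\kappa$ steps. These are the sizes that the formal scaling of \cite{berthier} suggests for a steady rod. We do not prove that the flow attains them.

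\section{Conclusion}

In the lazy scaling, stability of the output cycle is enough for an extended object to track GD on the time scale of feature learning. Rods descend a free energy of the kernel, while polygons can also move by the area they enclose.

\textbf{Limitations.} The theorems concern the corrected Rod Flow of \cite{unify}, not the matrix equation of \cite{rod}. The constants depend on the number of outputs. We do not treat chaotic outputs, the passage through a bifurcation of the cycle other than the final collapse, or the onset of oscillations from the stable side. The result for the square loss is conditional. The paper contains no experiments.

\textbf{Future outlook.} The matrices $Q$ and $A$ can be defined for any invariant measure of $f_K$. It is natural to ask whether \eqref{eq:X} still gives the drift when the outputs are chaotic.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

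All constants depend only on the data listed in the theorem. Shrink $r$ so that $K$ lies in a compact set $\cK_1\subset\cK$ on the balls about the path. We work with points in these balls whose outputs are bounded by a fixed large constant. Each estimate is proved up to the first exit from this region, and the final bounds show that no exit occurs.

\paragraph{Step 1: slow and fast coordinates.}
To a point $u=\eps w$ attach
\[
z=F(u)/\eps,\qquad y=u-W(u)F(u),\qquad\text{so that}\qquad u=y+\eps W(u)z .
\]
Since $W$ is Lipschitz, two points of the same ball satisfy
\begin{equation}\label{eq:inv}
\|u-\tilde u\|\le C\big(\|y-\tilde y\|+\eps|z-\tilde z|\big).
\end{equation}

One GD step is $u^+=u+\eps g$, with $g=-\eta(V(u)\nabla\ell(z)+\eps\nabla h(u))$. We have
\[
y^+-y=\eps g-\eps W(u)(z^+-z)-\eps\big(W(u^+)-W(u)\big)z^+ .
\]
Write $u_\rho=u+\rho\eps g$. Using Taylor's formula and $PV=0$, we obtain exactly
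\begin{align}
z^+&=z+\int_0^1DF(u_\rho)g\,d\rho,\label{eq:zexact}\\
\frac{y^+-y}{\eps^2}&=-\eta P\nabla h-W\!\int_0^1(1-\rho)D^2F(u_\rho)[g,g]\,d\rho-\int_0^1DW(u_\rho)[g]\,z^+\,d\rho .\label{eq:yexact}
\end{align}
Regard the right sides as functions of independent variables $(u,z,\eps)$. Substitute $y+\eps W(y)z$ for $u$, and call the results $f^\eps(y,z)$ and $B^\eps(y,z)$. The substitution changes $u$ by $O(\eps^2)$, so
\begin{equation}\label{eq:step}
z^+=f^\eps(y,z)+O(\eps^2),\qquad y^+=y+\eps^2B^\eps(y,z)+O(\eps^4).
\end{equation}
By Assumption~\ref{as:smooth}, the maps $f^\eps$, $D_zf^\eps$ and $B^\eps$ are bounded and Lipschitz in $(y,z,\eps)$. Also $f^0(y,\cdot)=f_{K(y)}$.

\paragraph{Step 2: the averaged field.}
Set $\eps=0$, and put $s=\nabla\ell(z)$, $c=K^{-1}z$ and $c^+=c-\eta s$. Then $g=V(c^+-c)$ and
\[
B^0=-\eta P\nabla h-\tfrac12WD^2F[g,g]-DW[g]\,Kc^+ .
\]
Differentiating $DF\,W=I$ gives $DF\,DW[g]\,Kc^+=-D^2F[g,Vc^+]$. Therefore
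\begin{equation}\label{eq:normal}
DF\,B^0=\tfrac12\big(D^2F[Vc^+,Vc^+]-D^2F[Vc,Vc]\big).
\end{equation}
Put $N_{ab}=DV_b[V_a]$, so that $\nabla K_{ab}=N_{ab}+N_{ba}$. Since $PV=0$, we have $P\,DW[g]\,Kc^+=P\sum_{a,b}(c^+-c)_ac^+_bN_{ab}$. Splitting $c^+=\frac12(c^+-c)+\frac12(c^++c)$ gives
\begin{equation}\label{eq:tangent}
PB^0=-\eta P\nabla h-\frac{\eta^2}4\sum_{a,b}s_as_b\,P\nabla K_{ab}-\frac12\sum_{a,b}(c^+-c)_a(c^++c)_b\,PN_{ab}.
\end{equation}
Around a cycle, \eqref{eq:normal} telescopes to zero, and $\frac12(c^+-c)_a(c^++c)_b$ averages to $-A_{ab}$. Since $A$ is antisymmetric and $B^0=W\,DF\,B^0+PB^0$, the average of $B^0$ over the cycle is $X$.

\paragraph{Step 3: stability and the reduced equation.}
Define $\cJ$ on $(\R^n)^k$, with the maximum norm over blocks, by $(\cJ\xi)_{j+1}=Df_K(\zeta_j)\xi_j$. The $k$-th powers of its eigenvalues are multipliers. By compactness and Cauchy's formula, $\|\cJ^i\|\le C\varrho^i$ on $\cK_1$ for some $\varrho<1$. Hence
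\[
\|e^{t(\cJ-I)}\|\le e^{-t}\sum_{i\ge0}\frac{t^i}{i!}\|\cJ^i\|\le Ce^{-(1-\varrho)t}.
\]
Fix an integer $N_0$ such that $\cJ^{N_0}$ and $e^{N_0(\cJ-I)}$ have norm at most $1/4$ on $\cK_1$.

The inverse of $\cJ-I$ is uniformly bounded. By the implicit function theorem, $f^\eps(y,\cdot)$ has a cycle $\zeta^\eps_j(y)=\zeta_j(K(y))+O(\eps)$ that is Lipschitz in $y$. The field
\[
X^\eps(y)=\frac1k\sum_jB^\eps(y,\zeta_j^\eps(y))
\]
is Lipschitz, and $X^\eps=X+O(\eps)$ by Step 2. Let $Y$ solve $Y'=X^\eps(Y)$, starting from the slow coordinate of $w_0$. Gronwall's inequality gives $\|Y(\tau)-u(\tau)\|\le C\eps$ on $[0,T]$.

\paragraph{Step 4: gradient descent.}
Let $(y_t,z_t)$ be the coordinates of $w_t$, and put $\xi_t=z_t-\zeta^\eps_t(y_t)$. By \eqref{eq:step}, $y_{t+1}-y_t=O(\eps^2)$ and
\[
\xi_{t+1}=\big[Df_{K(y_t)}(\zeta_t)+O(\eps)\big]\xi_t+O(|\xi_t|^2+\eps^2).
\]
The kernel changes by $O(\eps^2)$ over $N_0$ steps. So $|\xi_{t+N_0}|\le\frac12|\xi_t|+C\eps^2$ whenever $|\xi_t|$ is below a small constant, and the intermediate values are $O(|\xi_t|+\eps^2)$. For small $r_0$ and $\eps$, it follows that
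\[
|\xi_t|\le C(|\xi_0|e^{-ct}+\eps^2).
\]
Summing \eqref{eq:step} over one period now gives
\[
y_{t+k}-y_t=k\eps^2X^\eps(y_t)+O(\eps^4+\eps^2e^{-ct}).
\]
The errors add up to $O(\eps^2)$ over $T/\eps^2$ steps. By the discrete Gronwall inequality, $\|y_t-Y(\eps^2t)\|\le C\eps^2$. This proves \eqref{eq:limit}.

\paragraph{Step 5: the polygon flow.}
Let $(y^j,z^j)$ be the coordinates of $u^j=\eps w^j$, and let $\bar y$ be the mean of the $y^j$. Put
\[
\omega=\max_j\|y^j-\bar y\|,\qquad\xi^j=z^j-\zeta_j^\eps(\bar y),\qquad v=\max_j\|\dot u^j\| .
\]
Initially $\omega=O(\eps^2)$ and $|\xi|=O(r_0+\eps)$. We argue up to the first time that $\omega=\eps^{3/2}$ or $|\xi|=1$.

The flow is $\dot u^{j+1}=(u^j)^+-u^{j+1}$. As functions of $u$, the coordinates $y$ and $z$ have second derivatives $O(1)$ and $O(1/\eps)$. Taylor's formula at $u^{j+1}$ therefore gives
\begin{equation}\label{eq:flowcoord}
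\dot y^{j+1}=(y^j)^+-y^{j+1}+O(v^2),\qquad\dot z^{j+1}=(z^j)^+-z^{j+1}+O(v^2/\eps).
\end{equation}
By \eqref{eq:inv} and \eqref{eq:step}, $v\le C(\omega+\eps|\xi|+\eps^2)$. In particular $v=O(\eps)$, so $\dot y^{j+1}=y^j-y^{j+1}+O(\eps^2)$. The cyclic shift minus the identity is exponentially stable on sequences of mean zero. Hence $\omega\le C\eps^2$ and $\dot{\bar y}=O(\eps^2)$, and the bound on $v$ improves to $v\le C(\eps|\xi|+\eps^2)$.

The second equation of \eqref{eq:flowcoord} now reads
\[
\dot\xi=\big[\cJ-I+O(\eps)\big]\xi+O(|\xi|^2+\eps^2),
\]
with $\cJ$ evaluated at $K(\bar y)$. Arguing on time intervals of length $N_0$ as in Step 4, we get $|\xi(t)|\le C(|\xi(0)|e^{-ct}+\eps^2)$. So neither stopping condition is reached. Averaging the first equation of \eqref{eq:flowcoord} over $j$ gives
\[
\dot{\bar y}=\eps^2X^\eps(\bar y)+O(\eps^4+\eps^2e^{-ct}).
\]
Thus $\|\bar y(t)-Y(\eps^2t)\|\le C\eps^2$.

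Together with Step 4, this gives $\|y_t-y^t(t)\|\le C\eps^2$ and $|z_t-z^t(t)|\le C(\eps^2+e^{-ct})$. Applying \eqref{eq:inv} and dividing by $\eps$ proves \eqref{eq:track}. \qed

\section{Proof of Theorem~\ref{thm:all}}\label{app:all}

On $\cK_0$, the unit Perron vector $e$ has entries bounded below, and the top eigenvalue is uniformly separated from the others. In particular $\sigma$ has a Lipschitz derivative.

\paragraph{Step 1: the limiting path.}
The vector $d$ is uniformly bounded. Its entries are comparable to each other, since $2d=\eta Ks$. For positive $x$ in a bounded range, Assumption~\ref{as:sub} gives
\[
\varphi'(x)\asymp x,\qquad x-\varphi'(x)\asymp x^3,\qquad\varphi(x)-\tfrac12x\varphi'(x)\asymp x^4 .
\]
Pairing $2d=\eta Ks$ with $e$ gives $\sigma\,e^\top s=2e^\top(d-s)$. Also $\cF=\ell(d)-\frac12d^\top s$. Hence
\[
|d|^2\asymp|s|^2\asymp\sigma,\qquad\cF\asymp\sigma^2 .
\]
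Along the path, $\|u'\|\le C|s|^2$, so $\cF'\ge-C\cF$. Under \eqref{eq:nondeg}, also $\cF'\le-c\cF$. Thus $\sigma$ stays positive and decays exponentially, the path exists for all time, and $\|u(\tau)-u_\infty\|\le C\sigma(u(\tau))$.

For small $\sigma$, the identity $(\eta K-2I)d=\eta K(d-s)$ and the spectral gap show that $d/|d|=e+O(\sigma)$, and likewise for $s$. So \eqref{eq:nondeg} implies $|P\nabla\lmax|\ge\beta/2$ there.

\paragraph{Step 2: arrival near the edge.}
Choose a small $\sigma_*>0$. Let $T$ be the first time at which $\sigma(u(T))=\sigma_*$, and write $u_*,K_*,e_*,d_*$ for the values at that time. On $[0,T]$ the kernels lie in a compact subset of the stable branch, so Theorem~\ref{thm:main} applies.

The radius $r_0$ can be taken independent of $\sigma_*$. To see this, first apply Appendix~\ref{app:main} on a short slow interval whose length depends only on $\sigma_0$ and the other fixed constants. At its end $\xi$ and $\omega$ are $O(\eps^2)$, and Steps 4 and 5 can be restarted from there.

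For GD let $q=z$, and let $\partial$ denote the increment over one step. For Rod Flow let $q=(z^0,z^1)$ and $y=\bar y$, and let $\partial$ denote the time derivative. Let $e_\circ$ be $e_*$ for GD and $(e_*,-e_*)$ for Rod Flow. Let $a^2$ be $|z|^2$ for GD and the mean of $|z^0|^2,|z^1|^2$ for Rod Flow.

We claim that from time $\lfloor T/\eps^2\rfloor$ on, both systems remain in the region where
\[
\|y-u_*\|\le C_1\sigma_*,\qquad a^2\le C_1\sigma_*,\qquad\angle(q,\R e_\circ)\le\alpha,
\]
with also $\omega\le\eps^{3/2}|q|^2$ for Rod Flow. We choose $\alpha$ small, then $C_1$ large, then $\sigma_*$ small, and finally $\eps$ small. The constants $c,C$ below do not depend on these choices. By Step 1 and Appendix~\ref{app:main}, both systems start strictly inside the region. Put $\vartheta=\alpha+C_1\sigma_*+\sqrt\eps$.

\paragraph{Step 3: the equations in this region.}
Since $h=0$, we have $\|g\|\le C|z|$. So \eqref{eq:zexact} and \eqref{eq:yexact} give
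\[
z^+=f_{K(y)}(z)+O(\eps|z|^2),\qquad y^+-y=\eps^2B^0(y,z)+O(\eps^3|z|^2).
\]
For Rod Flow, the angle condition gives $|(z^j)^+-z^{j+1}|\le C\vartheta|q|$, so $v\le C\vartheta\eps|q|$ by \eqref{eq:inv}. The equations \eqref{eq:flowcoord} become
\[
\dot z^{j+1}=f_{K(y)}(z^j)-z^{j+1}+O(\eps a^2),\qquad
\dot y=\frac{\eps^2}2\sum_jB^0(y,z^j)+O(\vartheta\eps^2a^2).
\]
They also give $\dot\omega\le-2\omega+C\eps^2a^2$ and $|\dot q|\le C\vartheta|q|$. So the condition on $\omega$ is preserved.

Up to an error $O(C_1\sigma_*+\eps)|q|$, GD is $q\mapsto(I-\eta K_*)q$, and Rod Flow is $\dot q=(\cJ_*-I)q$. Here $\cJ_*$ is the symmetric matrix with both off-diagonal blocks equal to $I-\eta K_*$. For GD, the eigenvalue on $e_\circ$ exceeds all the others in modulus by a uniform amount. For Rod Flow, it exceeds all the others in value by a uniform amount. The error is small compared with $\alpha$, so the angle condition is preserved.

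\paragraph{Step 4: the sharpness decreases.}
In the region, each output vector satisfies $c^++c=O(\vartheta|z|)$ and $s=\pm|z|e_*+O(\vartheta|z|)$. Substituting in \eqref{eq:normal} and \eqref{eq:tangent} gives, for both systems,
\[
\partial y=-\frac{\eta^2}4\eps^2a^2\,P\nabla\lmax(u_*)+O(\vartheta\eps^2a^2).
\]
By Step 1, for small $\vartheta$ this implies
\begin{equation}\label{eq:sigdec}
\|\partial y\|\le C\eps^2a^2,\qquad\partial\sigma(y)\le-c\,\eps^2a^2 .
\end{equation}

\paragraph{Step 5: the amplitude stays small.}
With $K=K(y)$, $\sigma=\sigma(y)$ and $s=\nabla\ell(z)$,
\[
|f_K(z)|_K^2-|z|_K^2=-2\eta\,z^\top s+\eta^2s^\top Ks\le-2\eta\,s^\top(z-s)+\eta\sigma|s|^2\le-c|z|^4+\eta\sigma|s|^2 .
\]
Let $H$ be $|z|_K^2$ for GD, and the mean of the $|z^j|_K^2$ for Rod Flow. For Rod Flow, use $2\langle z^{j+1},f_K(z^j)\rangle_K\le|z^{j+1}|_K^2+|f_K(z^j)|_K^2$. In both cases the remaining errors are $O(\eps a^3)$, and Young's inequality gives
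\begin{equation}\label{eq:Hdec}
\partial H\le-ca^4+(\eta\sigma+C\eps^2)\,\overline{|s|^2},
\end{equation}
where the bar is the same mean. Both $H$ and $\overline{|s|^2}$ are comparable to $a^2$.

By \eqref{eq:sigdec}, $\sigma\le2\sigma_*$ throughout. So $H$ decreases whenever $a^2\ge C\sigma_*$. One GD step changes $H$ by at most a bounded factor, so in both systems $a^2\le C\sigma_*$.

It remains to bound the motion of $y$. Write $\int$ for the sum or the integral over time. Until $\sigma$ falls below $-\sigma_*$, \eqref{eq:sigdec} gives $\eps^2\int a^2\le C\sigma_*$. After that, \eqref{eq:Hdec} gives $\partial H\le-c\sigma_*a^2$, so $\int a^2\le C$ over the remaining time. Hence $y$ moves by at most $C\sigma_*$ in total. For large $C_1$, this proves the claim of Step 2.

Finally, $\int a^2<\infty$ and $\partial a^2$ is bounded, so $a\to0$, $\omega\to0$, and $y$ converges. The limits have zero output and are global minimizers. After time $T/\eps^2$, the rescaled iterates, the rescaled endpoints and the limiting path all stay within $CC_1\sigma_*$ of $u_*$. Choosing $\sigma_*$ small in terms of $\theta$ finishes the proof. \qed

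\section{Proof of Theorem~\ref{thm:short}}\label{app:short}

Norms in this appendix are Euclidean.

\begin{lemma}\label{lem:two}
Let $B$ and $Z$ be symmetric with $\|B\|\le1+\kappa$. Then $\|(B-Z)(B+Z)\|\le(1+\kappa)^2+5\|Z\|^2$.
\end{lemma}

\begin{proof}
By scaling, assume $\kappa=0$. The product is $B^2+R-Z^2$, where $R=BZ-ZB$ is antisymmetric and $\|R\|\le2\|Z\|$. For a unit vector $x$ we have $\langle x,Rx\rangle=0$, so
\begin{align*}
|(B^2+R)x|^2&=|B^2x|^2-2\langle(I-B^2)x,Rx\rangle+|Rx|^2\\
&\le|B^2x|^2+|(I-B^2)x|^2+2|Rx|^2\le1+8\|Z\|^2 .
\end{align*}
The last step uses $\lambda^2+(1-\lambda)^2\le1$ on $[0,1]$. Hence $\|B^2+R\|\le1+4\|Z\|^2$.
\end{proof}

Put $x_t=w^t(t)$. By \eqref{eq:poly}, $G(x_t)=w^{t+1}(t)+\dot w^{t+1}(t)$. Therefore
\[
\sum_{t<N}|x_{t+1}-G(x_t)|\le E .
\]
The Jacobians of $G$ at the two endpoints are $B\pm Z$, with $\|B\|\le1+\kappa$ and $\|Z\|^2\le\kappa/4$. Each has norm at most $5/2$. Also $DG(x_{t+1})$ is within $\kappa$ of $DG(w^{t+1}(t))$. Lemma~\ref{lem:two} gives
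\[
\|DG(x_{t+1})\,DG(x_t)\|\le1+7\kappa .
\]
So every product of consecutive Jacobians along $(x_t)$ has norm at most $\Gamma$.

Suppose that $|w_i-x_i|\le2\Gamma E$ for all $i<t$. Linearizing $G$ at each $x_i$ and summing the errors gives
\[
|w_t-x_t|\le\Gamma\Big(E+\frac{NM}2(2\Gamma E)^2\Big)\le2\Gamma E .
\]
The theorem follows by induction. \qed

\end{document}
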